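# Thermodynamic Camouflage: Detecting Broken Detailed Balance in Fully Observed Diffusions Can Take Exponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a dissipative steady state can pass for equilibrium during a time exponential in the number $d$ of degrees of freedom, although every coordinate is recorded continuously and without error. This is a worst-case statement about passively observed overdamped Langevin dynamics with known additive noise and unknown drift. It holds for systems that relax in unit time, produce entropy at least at unit rate, and have drift derivatives and local dissipation bounded by a power of $d$, and it applies to every method of data analysis. The mechanism is an exact symmetry by which a driven random walk imitates an unbiased one until it closes a cycle. For the same class of diffusions, the exponent is optimal up to a factor $\log d$. If each experiment includes one small known kick, polynomially many experiments determine the entropy production rate.

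---

Broken detailed balance distinguishes a driven steady state from an equilibrium one, and the entropy production rate $\Sigma$ measures the difference [1,2]. A central aim of thermodynamic inference is to obtain $\Sigma$ from spontaneous fluctuations, without the response experiments needed for the Harada–Sasa relation [3]. Available methods use the time asymmetry of the record [4], the thermodynamic uncertainty relation [5,6], reconstructed forces [7], neural networks [8], or short-time correlations [9]. Several are intended for systems with too many degrees of freedom to map the probability current.

How long must the record be? If the dynamics is known, the direction of time can be decided after a time of order $1/\Sigma$ [10]. Bebon and Godec [11], building on their work with Rohde [12], bounded the time needed to measure any prescribed current in terms of the relaxation time and the dissipation. They also derived a model-free test of detailed balance. As they point out, the test can miss the driving if the chosen current is insensitive to it.

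This leaves open whether *some* analysis of the data always succeeds after a moderate time. Known obstructions rest on incomplete data, such as hidden states [13] or limited time resolution [14]. With complete data one might hope for a positive answer, once three evident hiding places are excluded: slow modes, rarely visited regions that carry all the dissipation, and forces varying on extremely fine scales. To our knowledge, no superpolynomial lower bound valid for all methods was known under these conditions.

Here we show that the answer is negative. We construct an equilibrium and a driven ensemble of diffusions in $\mathbb R^d$, with none of these three features, whose path statistics obey

$$
\bigl\|\mathbb P_{\rm eq}^{n,t}-\mathbb P_{\rm dr}^{n,t}\bigr\|_{\rm TV}\le e^{-cd}
\qquad\text{whenever } n(1+t)\le e^{cd}. \tag{1}
$$

Here $n$ is the number of trajectories, $t$ their length, and $c>0$ a constant. The total variation distance is the largest difference between the two probabilities of any event.

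*Setup.—*We study

$$
dX_t=b(X_t)\,dt+\sqrt2\,dW_t,\qquad X_t\in\mathbb R^d, \tag{2}
$$

with invariant measure $d\mu=p_{\rm s}\,dx$ and steady-state average $\langle\cdot\rangle$. The local mean velocity is $v_{\rm s}=b-\nabla\ln p_{\rm s}$. The mean and maximal entropy production rates are

$$
\Sigma=\langle|v_{\rm s}|^2\rangle,\qquad \Sigma_\infty=\sup|v_{\rm s}|^2 ,
$$

and detailed balance means $\Sigma=0$. The spectral gap $\lambda_{\rm gap}$ is the largest constant in the Poincaré inequality $\lambda_{\rm gap}\mathrm{Var}_\mu(F)\le\langle|\nabla F|^2\rangle$.

For $L\ge2$, call a smooth drift *$L$-regular* if it has a steady state with $\lambda_{\rm gap}\ge1$ and

$$
|b(0)|,\quad \sup\|\nabla b\|,\quad \sup\|\nabla^2b\|,\quad \Sigma_\infty,\quad \langle|x|^2\rangle\ \le\ L . \tag{3}
$$

For a random drift, $\mathbb P^{n,t}$ is the law of the data when the drift is drawn once and $n$ independent stationary trajectories of length $t$ are then recorded. Throughout, $c$ and $C$ are positive numerical constants whose values may change.

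*Thermodynamic camouflage.—*Our main result is the following.

**Theorem 1.** *For all sufficiently large $d$ there are two random $d^C$-regular drifts on $\mathbb R^d$, each taking finitely many values, that satisfy Eq. (1). The first always obeys detailed balance. The second always has $\Sigma\ge1$.*

Consider any test that rejects detailed balance with probability at most $\alpha$ on every $d^C$-regular equilibrium system. By Eq. (1), there is a $d^C$-regular system with $\Sigma\ge1$ on which it rejects with probability at most $\alpha+e^{-cd}$. Likewise, no lower confidence bound on $\Sigma$ that is valid on this class can be reliably positive on all the driven systems. This remains true for records during which the mean entropy produced is exponentially large.

Theorem 1 is consistent with Ref. [11]. In each driven system, the current with weight field $v_{\rm s}$ has mean at least one and can be measured in polynomial time. The observer cannot find that field, or any other evidence of driving.

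The hidden dissipation can also be nearly extensive (App. B).

**Corollary.** *For $d_0\le d$, with $d_0$ sufficiently large, there are two random drifts on $\mathbb R^d$ with Lipschitz constant at most $d_0^C$ and $\lambda_{\rm gap}\ge1$. One has $\Sigma=0$ and the other $\Sigma\ge\lfloor d/d_0\rfloor$. Their data laws differ by at most $d\,e^{-cd_0}$ whenever $n(1+t)\le e^{cd_0}$.*

Taking $d_0\approx d^{\epsilon}$ hides a rate of order $d^{1-\epsilon}$ for a time $\exp(cd^\epsilon)$, with a Lipschitz constant of only $d^{C\epsilon}$.

*Camouflage on a network.—*It is not enough to add a complicated circulating force to an equilibrium drift. One has

$$
\Sigma=4\mathcal T+\langle|\nabla\ln p_{\rm s}|^2\rangle ,
$$

where the traffic $\mathcal T$ can be read off the short-time mean-squared displacement [9,15]. Driving that preserves $p_{\rm s}$ therefore shifts a simple statistic by $\Sigma/4$. A successful construction must change the density as well, in a way that cancels the change in all statistics at once.

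The cancellation is easiest to see for jump processes. The equilibrium system is a walk with unit rates on a random graph of degree six. The driven system has a random *core* in which each vertex has two incoming and two outgoing edges. Two trees hang from each core vertex, branching fivefold at every level. The rates are

$$
\begin{array}{llll}
\theta & \text{along a core edge},\qquad & 1/\theta & \text{against it},\\
1/5 & \text{deeper into a tree}, & 5 & \text{back toward the core},
\end{array}
\tag{4}
$$

where $\theta>1$ solves $\theta+1/\theta=14/5$. The walker spends more than $90\%$ of its time in the driven core.

Away from the leaves, the escape rate is six, and the two rates of each edge multiply to one. On the tree obtained by unrolling all cycles, the rates thus have the form $f(y)/f(x)$, where $f$ equals its average over neighbors. A path from $o$ to $x$ is $f(x)/f(o)$ times as likely as for the unbiased walk.

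An observer who does not know the network sees only the waiting times and the pattern of new and revisited states. Summing over all paths with a given pattern averages $f$ over a sphere around $o$, which returns exactly $f(o)$. The bias therefore cancels until the walker closes a cycle or reaches a leaf.

**Theorem 2.** *For arbitrarily large $M$ there are two random Markov jump processes on $M$ states, with at most six transitions out of each state, nonzero rates in $[1/5,5]$, and spectral gap of the symmetrized generator at least $c$. The first obeys detailed balance and the second has $\Sigma>6$. The averaged laws of a stationary trajectory of length $t$ differ by at most $C(1+t)M^{-1/3}$ in total variation.*

For Theorem 1 we embed exponentially large networks of this kind in $\mathbb R^d$ and reproduce the cancellation with smooth forces, to exponential accuracy (App. A).

Several ingredients are established. Doob transforms and spherical averages are standard in potential theory on trees and hyperbolic spaces [16]. Pemantle used a related equivalence between reinforced walks on trees and walks in random environments [17]. Revealing a random graph as it is explored is the method of Goldreich and Ron [18]. Attached trees of large volume and small quadratic weight were used to mislead classical algorithms in Ref. [19], and exponentially accurate junction analysis for thin networks appears in Ref. [20]. The new steps are the driven steady state that imitates equilibrium and its realization by Eq. (2) under the bounds (3).

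*Minimal observation time.—*Two upper bounds put Theorem 1 in context.

**Theorem 3.** *Consider $L$-regular drifts on $\mathbb R^d$.*

*(a) There is a test that distinguishes $\Sigma=0$ from $\Sigma\ge1$, using one stationary trajectory of length $t$, with error probability at most $(dL)^{Cd}/t$.*

*(b) Suppose each of $n$ independent experiments starts in the steady state and includes one small known displacement. For $0<\varepsilon\le1$, the estimator of App. C misses $\Sigma$ by more than $\varepsilon$ with probability at most $(dL/\varepsilon)^C/n$. Each experiment lasts less than one time unit.*

For $L=d^C$, the worst-case passive observation time thus lies between $e^{cd}$ and $e^{Cd\log d}$. Part (b) is a finite-sample form of the idea of Harada and Sasa [3]. Together with Theorem 1, it gives an exponential separation between watching a system and perturbing it.

*Conclusion.—*Fast relaxation, polynomially bounded forces, and complete observation do not guarantee that dissipation can be detected in polynomial time. A passive estimator with such a guarantee needs further knowledge of the system. Our examples are engineered, and we make no claim that typical systems behave this way. We leave open the logarithmic gap in the exponent and the case of a Lipschitz constant independent of $d$.

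## End Matter

*Appendix A: Proof sketch.—*Complete proofs are in the Supplemental Material. We draw each network in $\mathbb R^d$ as a wire of equal straight segments meeting at right angles. Independent random labels determine its position, so the local geometry does not distinguish the core from the trees. Gaussian smoothing of the wire gives a reversible reference diffusion.

A junction problem converts the discrete harmonic function $f$ into a function $h$ that is harmonic for this diffusion up to an exponentially small error. The conversion is linear and respects the symmetries of the tree, so the spherical cancellation survives. We add the force $2\nabla\ln h$ near the wire. A small correction then makes a prescribed density exactly stationary, which lets us verify the spectral gap.

*Appendix B: Nearly extensive dissipation.—*Take $\lfloor d/d_0\rfloor$ independent draws from Theorem 1 in dimension $d_0$ and let them evolve independently. Give any remaining coordinates the drift $-x$. The Lipschitz constant of the product is the largest among the factors, and its gap is the smallest. Entropy production rates add, and total variation distances are subadditive. This proves the Corollary.

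*Appendix C: Measuring dissipation with a kick.—*Fix a short time $\delta$ and start in the steady state.

1. Record the displacement $\Delta_-$ during a time $\delta$.
2. Shift the system by a known Gaussian vector $\xi$ with mean zero and covariance $\delta I$.
3. Record the displacement $\Delta_+$ during the following time $\delta$.

The estimator is the sample mean of

$$
Y=\delta^{-2}\,(\Delta_--\xi)\cdot\Delta_+ .
$$

## Supplemental Material

### S1. Model networks

Fix a large integer $\ell$ and put $N=25^\ell$. The core of $G_{\rm dr}$ has $N$ vertices and oriented edges $x\to\pi_1(x)$ and $x\to\pi_2(x)$, where $\pi_1,\pi_2$ are independent uniform permutations. Each core vertex has two children. Each vertex at depth $1,\dots,\ell-1$ has five children. The total number of vertices is $M=N(5^\ell+1)/2$, and all except the leaves have degree six.

The graph $G_{\rm eq}$ is built from three independent uniform permutations of $M$ vertices, all of which count as core. Loops and parallel edges are allowed in both graphs.

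Give a vertex the weight $m(x)=25^{-\mathrm{depth}(x)}$, and give an edge the smaller weight $m_e$ of its endpoints. In $G_{\rm dr}$, depth $j\ge1$ has total weight $\frac25N5^{-j}$. The core therefore carries more than $10/11$ of the weight, and the leaves carry a fraction less than $5^{-\ell}$.

Continue the trees indefinitely and pass to the universal cover. For either graph this gives the 6-regular tree $\mathbb T$, which we root at a core vertex $o$. For $G_{\rm dr}$, define $f>0$ by setting $f(o)=1$ and letting $f(y)/f(x)$ be the rate from $x$ to $y$ in Eq. (4). Since

$$
2\theta+2/\theta+2/5=6=5+5\cdot\tfrac15 ,
$$

the function $f$ is harmonic. Replacing $\theta$ by $1/\theta$ defines another harmonic function $\tilde f$, and $f\tilde f=m$. For $G_{\rm eq}$, set $f=\tilde f=1$.

**Lemma 1.** *The average of a harmonic function on $\mathbb T$ over the automorphisms fixing a vertex is constant.*

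*Proof.* The average is harmonic and takes a single value $F_j$ at distance $j$ from that vertex. Harmonicity gives $F_1=F_0$ and $5F_{j+1}=6F_j-F_{j-1}$. ∎

**Lemma 2.** *With probability $1-O(1/N)$, either graph satisfies, for all functions $F$,*

$$
\min_a\sum_x m(x)\,[F(x)-a]^2\le C\sum_{e=xy}m_e\,[F(x)-F(y)]^2 . \tag{S1}
$$

*Proof.* For the permutation model of degree $D\in\{4,6\}$ on at least $N$ vertices, Friedman's Theorem 1.1 [21] bounds the second adjacency eigenvalue by $2\sqrt{D-1}+0.1<D$ with probability $1-O(1/N)$. This proves (S1) on the core.

Let $x=x_0,x_1,\dots,x_j$ be the path from a tree vertex to the core. By Cauchy–Schwarz,

$$
[F(x)-F(x_j)]^2\le2\sum_{i<j}2^i\,[F(x_i)-F(x_{i+1})]^2 .
$$

Multiply by $m(x)$ and sum over $x$. The edge above a vertex $y$ receives a coefficient at most $2m(y)\sum_i2^i5^i25^{-i}<4m(y)$. The trees attached to one core vertex have bounded total weight, so (S1) follows. ∎

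**Lemma 3.** *Suppose at most $K$ edges are revealed adaptively from a starting vertex, each incident to a vertex already seen. With probability $1-O(K^2/N)$, every one of them leads to a new vertex.*

*Proof.* We may assume $K\le N/4$. Given the earlier information, an unrevealed value of $\pi_i$ or $\pi_i^{-1}$ is uniform among at least $N-K$ vertices. At most $K+1$ of them have been seen. Tree edges lie on no cycle. A union bound finishes the proof. ∎

### S2. Proof of the network bound (Theorem 2)

Condition each graph on (S1) and on having no loops or parallel edges. The latter event has probability bounded below [22], so the conditioning increases probabilities by at most a constant factor. Name the vertices by a uniform random bijection with $\{1,\dots,M\}$. Use unit rates on $G_{\rm eq}$ and the rates (4) on $G_{\rm dr}$.

The weights $m$ are stationary, because every tree edge is balanced and every core vertex has equal inflow and outflow along core edges. Equation (S1) gives the gap. The $2N$ core edges of $G_{\rm dr}$ give

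$$
\Sigma>\tfrac{10}{11}\cdot4\,(\theta-1/\theta)\ln\theta>6 .
$$

Lift the trajectory to $\mathbb T$. On $\mathbb T$, the path law of the driven walk has density $f(X_t)/f(X_0)$ with respect to that of the unbiased walk. The unbiased law is invariant under automorphisms fixing $X_0$. By Lemma 1, the two laws agree on all events invariant under these automorphisms. In particular, they give the same joint law to the jump times and the pattern of revisits.

Suppose the walk avoids the leaves and its lifted range projects injectively to the graph. Then the record consists of this pattern, filled with uniformly chosen distinct names.

By stationarity, a leaf is visited with probability at most $C(1+t)5^{-\ell}$. The number of jumps is dominated by a Poisson variable of mean $6t$, so by Lemma 3 injectivity fails with probability at most $C(1+t)^2/N$. Since $N=25^\ell$ and $5^\ell\asymp M^{1/3}$, Theorem 2 follows. ∎

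### S3. Construction of the diffusions

Let $d$ be large, $\ell=\lfloor d/1000\rfloor$, and $r=d$. We use three abbreviations, with all bounds uniform over the graphs and labels retained below.

- "poly" denotes a quantity bounded by a fixed power of $d$.
- A quantity is *negligible* if it is $O(e^{-cd})$.
- A smooth function is *tame* if it and its derivatives of each fixed order are bounded by poly.

We write $\gamma$ for the standard Gaussian density in the relevant dimension, and $\mathcal L_\rho=\Delta+\nabla\ln\rho\cdot\nabla$.

#### A. Analytic tools

The following facts hold in any dimension at most $d$.

*Smoothing.* Let $\sigma$ be a positive measure supported in a ball of radius poly about the origin. Then $\nabla\ln(\sigma*\gamma)+x$ is tame. Indeed, it is the mean of an exponential tilt of $\sigma$, and its derivatives are the cumulants of that tilt. By tensorization, the Poincaré constant of $\sigma*\gamma$ exceeds that of $\sigma$ by at most one. Multiplying a density by a function with values in $[c,C]$ changes its gap by at most a constant factor [23].

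*Mixing.* Let $P_t$ be the semigroup of Eq. (2), with invariant density proportional to $\rho$ and gap $\lambda$. Suppose $b+x$ and $\nabla\ln\rho+x$ are tame. For a $K$-Lipschitz drift, Wang's Harnack inequality [24] gives

$$
(P_1F(x))^2\le e^{C(1+K)|x-y|^2}P_1(F^2)(y).
$$

Integrating $x\cdot\nabla\ln\rho$ by parts shows that $\langle|x|^2\rangle\le$ poly. Average the Harnack inequality over $y$ in a ball $B$ of radius poly with $\mu(B)\ge1/2$, and use the $L^2(\mu)$ decay given by the gap. This yields

$$
\sup_{x\in B}|P_tF(x)-\langle F\rangle|\le e^{\mathrm{poly}-\lambda t}\,\|F\|_\infty . \tag{S2}
$$

**Lemma 4.** *Suppose $\nabla\ln\rho+x$ is tame and $\mu\propto\rho$ has gap $\lambda\ge1/\mathrm{poly}$. Let $g$ be tame, with $\langle g\rangle=0$ and support in a ball of radius poly about the origin. Then $\mathcal L_\rho\phi=g$ has a tame solution with mean zero, and $\langle|\nabla\phi|^2\rangle\le\langle g^2\rangle/\lambda$.*

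*Proof.* Let $P_t$ be generated by $\mathcal L_\rho$ and put $\phi=-\int_0^\infty P_tg\,dt$. The equation and the energy bound follow from the spectral theorem.

Choose $B$ to contain the support of $g$. Equation (S2) and $|P_tg|\le\|g\|_\infty$ give $\int_0^\infty\sup_B|P_tg|\,dt\le$ poly. By the strong Markov property at the entrance time of $B$, the same number bounds $|\phi|$ everywhere.

For $\tau=1/(1+\sup\|\nabla^2\ln\rho\|)$, write

$$
\phi=P_\tau\phi-\int_0^\tau P_sg\,ds .
$$

Up to time $\tau$, the spatial derivatives of the stochastic flow of each fixed order are bounded by poly. Hence the integral is tame. The Bismut–Elworthy–Li formula [25] reads

$$
\nabla P_sF(x)=\frac1{\sqrt2\,s}\,\mathbb E^x\Bigl[F(X_s)\int_0^s(\nabla_xX_u)^{\!\top}dW_u\Bigr].
$$

It gains one derivative at polynomial cost when $s$ is a fixed fraction of $\tau$. Iterating it shows that $P_\tau\phi$ is tame. ∎

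#### B. Embedding the networks

Let $p=\lfloor(d-8)/2\rfloor$. *Decorate* the graph with the following independent uniform choices:

- a label in $\{\pm p^{-1/2}\}^p$ for every vertex and every edge, written $z_x$ and $z_e$;
- distinct port numbers from $\{1,\dots,6\}$ for the half-edges at each vertex;
- the numbers $1,2$ for the two halves of each edge.

Work in $\mathbb R^p\times\mathbb R^p\times\mathbb R^6\times\mathbb R^2\subset\mathbb R^d$, and write $\hat e_i$ for coordinate unit vectors. Draw half $j$ of the edge $e$, attached to $x$ at port $i$, as $R$ times the polygon

$$
\begin{aligned}
(z_x,0,0,0)&\to(z_x,0,\hat e_i,0)\to(z_x,z_e,\hat e_i,0)\to(z_x,z_e,\hat e_i,\hat e_j)\\
&\to(z_x,z_e,0,\hat e_j)\to(0,z_e,0,\hat e_j)\to(0,z_e,0,0).
\end{aligned}
$$

The length $R$ is a large power of $d$, fixed after Lemma 5. Call the resulting wire $\Gamma$ and the corners of the polygons *nodes*. All segments have length $R$. Apart from the leaves, each node has two or six mutually perpendicular arms.

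Call the decorated graph *good* if (S1) holds and any two different labels have inner product at most $1/2$. There are $O(125^\ell)$ labels, and by Hoeffding's inequality each pair fails with probability at most $e^{-p/8}$. So the graph is good except with negligible probability.

In a good graph, segments without a common node are at least $R/\sqrt2$ apart. To see this, first replace the labels by orthonormal vectors. The nodes become distinct vertices of a hypercube of side $R$, whose disjoint edges are at least $R$ apart. Restoring the labels loses at most a factor $\sqrt2$, because $|sz-s'z'|^2\ge(s^2+s'^2)/2$ for $s,s'\ge0$.

Let $\Gamma_a$ be the tube of radius $a$ around $\Gamma$. For an arbitrary decorated graph, including $\mathbb T$, we understand $\Gamma_r$ and $\Gamma_{2r}$ as *unfolded*: the tubes of two segments are glued along their overlap only if the segments share a node. The unfolded tube maps locally isometrically to $\mathbb R^d$. For good graphs this map is injective.

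Let $\gamma^\sharp$ be $\gamma$ multiplied by a smooth radial cutoff that equals one for $|x|\le3r$ and zero for $|x|\ge4r$. With $\sigma_0$ the length measure on the wire, put

$$
\rho_0=\sigma_0*\gamma^\sharp,\qquad \mathcal L_0=\mathcal L_{\rho_0}\qquad\text{on }\Gamma_{2r}.
$$

On an unfolded tube, only segments at the nearest node enter the convolution. Thus $\rho_0$ is determined by the local geometry.

#### C. Harmonic functions at a junction

**Lemma 5.** *Let $k\in\{2,6\}$, and let the wire consist of the first $k$ positive coordinate half-axes. There are a number $a_k$, with $|a_k|\le\mathrm{poly}$, and smooth functions $u_\beta(x_1,\dots,x_k)$ on $\Gamma_{2r}$, indexed by $\beta\in\mathbb R^k$ with $\sum_i\beta_i=0$. They are linear in $\beta$ and covariant under permutations of the arms. For $|\beta|\le1$:*

1. *$u_\beta=\beta_i(x_i+a_k)$ where $x_i\ge16r$;*
2. *$u_\beta$ is tame where $\max_{i\le k}x_i\le20r$;*
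3. *$\int_{\Gamma_{2r}}|\mathcal L_0u_\beta|^2\rho_0\,dx$ is negligible.*

*Proof.* In $\mathbb R^k$, let $\rho_*$ be the convolution of $\gamma$ with length measure on the $k$ arms, cut at length $40r$. Its gap is at least $c/r^2$. Let $g_i$ be identical radial bumps of radius one centered at $30r\,\hat e_i$, normalized by $\int g_i\rho_*=1$. Lemma 4 gives a tame mean-zero solution of

$$
\mathcal L_{\rho_*}u=-\sum_i\beta_ig_i . \tag{S3}
$$

It is linear in $\beta$ and covariant under permutations.

Consider the slab $x=(s,y)$ with $10r\le s\le20r$. On each slice, $\rho_*(s,\cdot)$ is negligibly close to $\gamma$ in $L^1$. The field $\nabla\ln\rho_*+(0,y)$ is bounded by poly on the slab and is $O(e^{-cr^2})$ for $|y|\le3r$. Since $u$ is tame,

$$
(\partial_s^2+\Delta_y-y\cdot\nabla_y)\,u
$$

is negligible in $L^2(\gamma)$ on each slice.

Let $\bar u(s)$ be the Gaussian mean of $u$ on a slice, and let $V(s)=\|u-\bar u\|^2_{L^2(\gamma)}$. Integration by parts in $y$ and the Gaussian Poincaré inequality give

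$$
V''\ \ge\ 2\|\nabla(u-\bar u)\|^2_{L^2(\gamma)}-\eta\ \ge\ 2V-\eta , \tag{S4}
$$

with $\eta$ negligible. Since $V\le$ poly, the maximum principle yields

$$
V(s)\le \mathrm{poly}\cdot\bigl(e^{-(s-10r)}+e^{-(20r-s)}\bigr)+\eta .
$$

So $V$ is negligible on $[11r,19r]$. Integrating the first inequality in (S4) against a smooth cutoff shows that $\nabla(u-\bar u)$ is negligible in $L^2(ds\,\gamma)$ on $[12r,18r]$.

Next integrate (S3) against $\rho_*$ over $\{x_1>s\}$. This gives $\int\rho_*\,\partial_su\,dy=\beta_1$, so $\bar u'-\beta_1$ is negligible. The number $\bar u(15r)-15r\beta_1$ is linear in $\beta$ and symmetric in $\beta_2,\dots,\beta_k$. Because $\sum_i\beta_i=0$, it equals $a_k\beta_1$ for some $|a_k|\le$ poly.

Thus $u-\beta_1(s+a_k)$ and its gradient are negligible in $L^2(ds\,\gamma)$ on $[12r,18r]$. On each arm, interpolate from $u$ to this affine function with a fixed cutoff over $14r\le x_i\le16r$. This defines $u_\beta$ and gives properties 1 and 2.

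On the part of $\Gamma_{2r}$ where all $x_i\le16r$, the function $\mathcal L_{\rho_*}u_\beta$ vanishes outside the interpolation zones and is negligible in $L^2$ within them. On that part, $\rho_0$ agrees with $\rho_*\otimes\gamma$ up to a relative error $e^{-cr^2}$, and their logarithmic gradients differ by $O(e^{-cr^2})$. Indeed, the wire passes within $2r$, while the truncation acts only beyond $3r$. Where $x_i\ge16r$, the density $\rho_0$ is independent of $x_i$, so $\mathcal L_0u_\beta=0$. This proves property 3. ∎

Fix $R$ to be a power of $d$ exceeding $r$, $|a_2|$, $|a_6|$ and the bound on $|u_\beta|$ in property 2 by a factor of at least $d$. At a leaf, put $a_1=a_6$ and $u_\beta=\beta(x_1+a_1)$.

Assign the *effective length* $R+a_k+a_{k'}$ to a segment whose nodes have degrees $k$ and $k'$. All graph edges then have the same total effective length. Extend a harmonic function $f$ from the vertices to the nodes, affinely in effective length. At each node $y$ other than a leaf, the outgoing slopes $\beta_i$ sum to zero. In coordinates centered at any node $y$, define

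$$
h_f=f(y)+u_\beta \tag{S5}
$$

on the tube within distance $2R/3$ of $y$. By property 1, these definitions agree on overlaps.

The map $f\mapsto h_f$ is linear, sends $1$ to $1$, and commutes with isomorphisms of decorated trees. Write $h=h_f$ and $\tilde h=h_{\tilde f}$ for the functions of Sec. S1. Neighboring values of $f$ differ by a factor of at most five, so $|\beta|\le Cf(y)/R$. Hence $h/f(y)$ is tame and lies in $[c,C]$ on the domain of (S5). The same holds for $\tilde h/\tilde f(y)$.

On the finite graph, $h$ and $\tilde h$ are defined locally up to reciprocal constant factors. Therefore $h\tilde h$, $\nabla\ln h$, $\mathcal L_0h/h$ and their analogues for $\tilde h$ are single valued.

#### D. The drifts

Fix a good graph. Let $\sigma_1$ be length measure weighted by $m_e$, and put $\rho_1=\sigma_1*\gamma$. Along an edge $e$, the squared oscillation of a smooth function $F$ is at most $12R\int_e|\nabla F|^2$. With (S1), this bounds the Poincaré constant of $\sigma_1$, and hence that of $\rho_1$, by $CR^2$.

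Take a tame cutoff $0\le\chi\le1$ that equals one on $\Gamma_r$ and is supported in $\Gamma_{2r}$. Define

$$
\rho=\chi\,\rho_0h\tilde h+(1-\chi)\rho_1,\qquad
w=\chi\,\nabla\ln(h/\tilde h),\qquad \mu\propto\rho . \tag{S6}
$$

On $\Gamma_{2r}$, the ratio $\rho_0h\tilde h/\rho_1$ lies in $[c,C]$. To check this, note that $h\tilde h$ is comparable to the nearby edge weights. Wire farther than $3r$ contributes a relative amount at most $e^{Cd-cr^2}$ to $\rho_1$, since the total length and the inverse weights are at most $e^{Cd}$. The ratio is also tame, because derivatives of both kernels are bounded by poly times $\gamma$ at polynomial distances.

Consequently, $\nabla\ln\rho+x$ is tame and $\mu$ has gap at least $c/R^2$. Comparison with $\rho_1$ shows that $\mu$ gives negligible mass to the complement of $\Gamma_{r/2}$ and to the points within $R$ of a leaf. Summing property 3 over the remaining nodes, with their weights, shows that

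$$
\int_{\Gamma_r}\Bigl(\bigl|\mathcal L_0h/h\bigr|^2+\bigl|\mathcal L_0\tilde h/\tilde h\bigr|^2\Bigr)d\mu
\quad\text{is negligible.} \tag{S7}
$$

The function $g=\rho^{-1}\nabla\cdot(\rho w)$ is tame, has mean zero, and is supported in $|x|\le3R$. On $\Gamma_r$ we have $\rho w=\rho_0(\tilde h\nabla h-h\nabla\tilde h)$, so there

$$
g=\mathcal L_0h/h-\mathcal L_0\tilde h/\tilde h .
$$

Thus $\langle g^2\rangle$ is negligible. Solve $\mathcal L_\rho\phi=g$ by Lemma 4 and set

$$
b=\nabla\ln\rho+w-\nabla\phi . \tag{S8}
$$

Then $b+x$ is tame, $\mu$ is exactly stationary, and $v_{\rm s}=w-\nabla\phi$ is tame. Moreover,

$$
b=\nabla\ln\rho_0+2\nabla\ln h-\nabla\phi\ \text{ on }\Gamma_r,
\qquad \langle|\nabla\phi|^2\rangle\text{ is negligible.} \tag{S9}
$$

For $G_{\rm eq}$ we have $w=0$ and $\phi=0$, so detailed balance holds exactly. For $G_{\rm dr}$, consider the middle thirds of the core segments. Along the orientation, $h$ increases and $\tilde h$ decreases, each with logarithmic slope at least $c/R$ in absolute value. These parts of $\Gamma_r$ carry mass at least $c$, so $\Sigma\ge c/R^2$.

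Finally, rescale $X_t\mapsto a^{-1/2}X_{at}$ with $a=CR^2$. This preserves the noise in Eq. (2) and multiplies $\lambda_{\rm gap}$ and $\Sigma$ by $a$. The rescaled drifts are $d^C$-regular, and the driven ones have $\Sigma\ge1$. Conditioning each decorated graph on being good defines the two ensembles of Theorem 1.

### S4. Proof of the camouflage bound (Theorem 1)

It remains to prove Eq. (1). We work before rescaling, on a time interval $[0,T]$ with $T\le e^{c_0d}$. We choose $c_0$ small compared with the exponents of $1/N$ and of all negligible quantities above. These then remain negligible after multiplication by $\mathrm{poly}\cdot(1+T)^2$.

#### A. Initial condition

Choose a uniform core vertex $o$ and normalize $f(o)=1$. Start in the ball $B_o$ of radius $r$ around it, with density

$$
\rho_0h\Big/\int_{B_o}\rho_0 . \tag{S10}
$$

This density integrates to one. Indeed, $\beta\mapsto\int_{B_o}u_\beta\rho_0$ is linear and permutation invariant, so it vanishes when $\sum_i\beta_i=0$.

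After averaging over $o$, the initial law is at most $CR\,\mu$. The same bound then holds at every later time.

#### B. Reduction to a locally defined process

Fix a good graph. Let $\Omega$ be $\Gamma_r$ with the balls of radius $R/2$ around the leaves removed. Except with negligible probability, the following hold up to time $T$.

1. The process stays in $\Omega$.
2. It enters the tubes of at most $K=\mathrm{poly}\cdot(1+T)$ edges.
3. The integral $\int_0^T|\mathcal L_0h/h|(X_s)\,ds$ is at most a fixed negligible number $\eta$.

For the first claim, take a tame function $0\le\psi\le1$ that equals one outside $\Omega$ and vanishes at the points of $\Gamma_{r/2}$ farther than $R$ from all leaves. By Itô's formula, the exit probability is at most

$$
\mathbb E\,\psi(X_0)+\int_0^T\mathbb E\,\bigl|(\Delta+b\cdot\nabla)\psi(X_s)\bigr|\,ds .
$$

The functions averaged here are bounded by poly and supported on a set of negligible mass.

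For the second claim, the drift is bounded by poly on $\Omega$. On a time interval of length $1/\mathrm{poly}$, the process therefore moves less than $r$, except with probability $e^{-cr^2}$. During such an interval it meets the tubes of at most six edges. The third claim follows from (S7) and Markov's inequality.

Define the *ideal process* by the initial law (S10) and the drift $\nabla\ln\rho_0+2\nabla\ln h$. Stop both the true and the ideal process on leaving $\Omega$. By (S9) and Girsanov's theorem, the relative entropy of the true stopped law with respect to the ideal one is at most $CRT\langle|\nabla\phi|^2\rangle$. By Pinsker's inequality, the two laws are negligibly close. In particular, claims 1–3 also hold for the ideal process.

#### C. Passage to the tree

The ideal process is defined on the unfolded tube of every decorated graph, good or not. We may therefore drop the conditioning on goodness at negligible cost.

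Generate the graph while the process runs. When the process first enters the tube of an edge, reveal that edge and the edges adjacent to it, together with their endpoints and decorations. These data determine the ideal drift in that tube.

As long as every revealed edge leads to a new vertex, the revealed data have the same law as on $\mathbb T$ with independent decorations. By claim 2 and Lemma 3, this fails with negligible probability. Hence the ideal process can be coupled to the corresponding process on the independently decorated tree, so that their images in $\mathbb R^d$ agree up to time $T$ except with negligible probability. Claims 1 and 3 carry over under this coupling.

#### D. Cancellation of the driving

Let $\mathbb Q^f$ be the joint law of the decoration of $\mathbb T$ and the ideal path, restricted to paths that stay in $\Gamma_r$ up to time $T$. The equilibrium ensemble corresponds to $\mathbb Q^1$. Girsanov's theorem, Itô's formula for $\ln h$, and (S10) give

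$$
\frac{d\mathbb Q^f}{d\mathbb Q^1}
=h_f(X_T)\exp\Bigl(-\int_0^T\frac{\mathcal L_0h_f}{h_f}(X_s)\,ds\Bigr). \tag{S11}
$$

Let $E$ be any event determined by the observed path in $\mathbb R^d$. An automorphism $\omega$ of $\mathbb T$ fixing $o$ acts on decorations and unfolded paths. This action preserves $\mathbb Q^1$ and the observed path, and it replaces $h_f$ by $h_{f\circ\omega}$. Average over $\omega$. By linearity of $f\mapsto h_f$ and Lemma 1,

$$
\int_Eh_f(X_T)\,d\mathbb Q^1=\int_Eh_1(X_T)\,d\mathbb Q^1=\mathbb Q^1(E). \tag{S12}
$$

Equations (S11) and (S12), with claim 3, give

$$
\mathbb Q^f(E)\le e^{\eta}\,\mathbb Q^1(E)+\text{negligible},
$$

uniformly in $E$. By parts B and C, the averaged path laws of the two true ensembles on $[0,T]$, started from (S10), are negligibly close in total variation.

#### E. Stationary and repeated trajectories

Cut $n$ pieces of the required length out of one trajectory, leaving a waiting time $t_0$ before each. At the start of each waiting period, the process lies in $|x|\le3R$ except with negligible probability. By (S2), some $t_0=\mathrm{poly}$ makes its conditional law at the end of the period negligibly close to $\mu$.

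For each fixed drift, the joint law of the pieces is therefore within $n$ times a negligible quantity of the law of $n$ independent stationary trajectories. If $n(1+t)\le e^{cd}$ in rescaled units and $c$ is small enough, all pieces fit into $[0,T]$. Extracting them cannot increase total variation distance. This proves Eq. (1). ∎

### S5. Proof of the upper bounds (Theorem 3)

For an $L$-regular drift, the Poincaré inequality bounds every fixed moment of $|x|$ by a power of $L$. Integration by parts gives

$$
\Sigma=\langle v_{\rm s}\cdot b\rangle=\langle|b|^2+\nabla\cdot b\rangle . \tag{S13}
$$

#### A. Passive observation

Take a smooth partition of unity on a cubic grid of mesh $(dL)^{-C}$. Keep the $(dL)^{O(d)}$ functions $\varphi_i$ whose supports meet the ball of radius $(dL)^C$, and let $x_i$ be their centers. By Eq. (3), the field $\hat b=\sum_ib(x_i)\varphi_i$ satisfies

$$
\langle|b-\hat b|\rangle\le\frac1{2\sqrt L}.
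$$

If $\Sigma\ge1$, then (S13) and $|v_{\rm s}|\le\sqrt L$ give $\langle v_{\rm s}\cdot\hat b\rangle\ge1/2$. So one of the fields $U=\varphi_i\hat e_j$ satisfies $|\langle v_{\rm s}\cdot U\rangle|\ge\kappa$, where $\kappa=(dL)^{-Cd}$. If $\Sigma=0$, all these averages vanish.

The current $\overline J_t=t^{-1}\int_0^tU\circ dX_s$ has stationary mean $\langle v_{\rm s}\cdot U\rangle$. The inverse uncertainty relation of Ref. [11], App. E, states that

$$
\mathrm{Var}(\overline J_t)\le\frac2t\,\sup|U|^2\Bigl(1+\frac{\Sigma}{\lambda_{\rm gap}}\Bigr)\le\frac{2(1+L)}t .
$$

Reject detailed balance if one of these currents exceeds $\kappa/2$ in absolute value. Chebyshev's inequality and a union bound prove part (a).

#### B. Observation with a kick

Here $O(\cdot)$ refers to $L^4$ norms and includes factors polynomial in $d$ and $L$. Assume $\delta\le1/(2L)$. Let $x\sim\mu$ be the initial position, $W$ the Brownian increment during the first interval, and $y=x+\Delta_-+\xi$ the position after the kick. The derivative bounds in Eq. (3) give

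$$
\begin{aligned}
\Delta_-&=\sqrt2\,W+\delta\,b(x)+O(\delta^{3/2}),\\
b(y)&=b(x)+\nabla b(x)(\sqrt2\,W+\xi)+O(\delta),\\
\mathbb E[\Delta_+\mid x,\Delta_-,\xi]&=\delta\,b(y)+O(\delta^2).
\end{aligned}
$$

Since $\mathbb E[(\sqrt2W-\xi)(\sqrt2W+\xi)^{\!\top}]=\delta I$, these expansions and (S13) yield

$$
\mathbb E\,Y=\langle|b|^2+\nabla\cdot b\rangle+O(\sqrt\delta)=\Sigma+O(\sqrt\delta).
$$

Both $\Delta_--\xi$ and $\Delta_+$ are $O(\sqrt\delta)$, so $\mathbb E\,Y^2=O(\delta^{-2})$. Choose $\delta=[\varepsilon/(dL)]^C$, so that the bias is at most $\varepsilon/2$. Chebyshev's inequality for the sample mean proves part (b). ∎
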